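# A Short Convergence Proof for Distributed Fictitious Play with Incomplete Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a network repeatedly play a potential game whose payoffs depend on an unknown state. Each agent best responds to its own belief on the state and to estimates of the others' empirical histograms, which it obtains by averaging with its neighbors. Eksin and Ribeiro showed that the histograms approach the set of Nash equilibria if the state beliefs approach a common belief fast enough. This paper gives a short, self-contained proof of their theorem. One induction shows that estimation errors stay bounded when they are measured in numbers of plays. Two telescoping sums, one for the potential and one for the squared equilibrium gap, then give convergence. The proof uses no matrix analysis, Cesàro averages, or continuous time approximation. It allows arbitrary initial estimates and slower state learning than the original theorem requires.

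## I. Introduction

Consider agents that have aligned interests but disagree about the state of their environment and observe only their neighbors in a network. To choose an action, each agent must estimate both the state and the behavior of agents that it never sees. In the distributed fictitious play of Eksin and Ribeiro [1], agents record the actions of their neighbors, average their neighbors' estimates of everyone else, and best respond. The main result of that paper [1, Theorem 2] states that the empirical frequencies of play approach the Nash equilibria of the game defined by the limiting state belief. Our purpose is to prove this result as directly as possible.

Fictitious play is due to Brown [2], and Monderer and Shapley proved its convergence in potential games [3]. Analyses of its distributed versions have a network part and a game part. The network part shows that local estimates track the true histograms, with error $O(\log t/t)$ in [1], [4]–[6], by studying stochastic matrices. In [1] this involves unrolling a matrix recursion, the Perron–Frobenius theorem, an absorbing Markov chain, a spectral radius estimate, and Chebyshev's sum inequality.

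The game part has been treated in two ways. The first follows [3] and uses the growth of the potential to show that the equilibrium gaps $g_t$ satisfy $\sum_t g_t/t<\infty$. In [1] and [4] this leads, through Kronecker's lemma, to convergence of averages, then to convergence outside a set of times of density zero, and finally to convergence. The most compact version we know in the fictitious play literature is [7, Lemma 2.7], which combines Cesàro averages with a contradiction argument on long time windows. The second way invokes the robustness of fictitious play to vanishing errors [8], [9]. It needs no rate of state learning, but it rests on the theory of differential inclusions and chain recurrent sets [10].

In this paper we shorten both parts. After recalling the model (Section II) and the algorithm (Section III), we prove convergence (Theorem 1) from two observations. First, if histograms are rescaled to counts, each round averages the old estimation errors and adds at most a constant. An explicit bound that depends on distance in the network is then preserved by induction (Lemma 1). Second, the increments of $g_t^2$ are $O(g_t/t+1/t^2)$. The summability that the potential provides therefore makes $g_t$ converge, and the limit can only be zero. Two examples explain the scope of the theorem (Section IV).

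The estimate for the growth of the potential is that of [3], with errors included as in [1], [4]. The conclusion of the second observation is a known fact about sequences [7], [11]. Its proof here adapts a device used for Barbălat-type lemmas, in which one passes to a power of a function to obtain an integrable derivative [12]. Comparison functions that are exponential in a distance are likewise standard in maximum principles. Our contribution is to use these devices in place of the matrix and averaging arguments. No cited result is assumed in the proof.

**Notation:** The set of probability distributions on $X$ is $\triangle(X)$, and $\delta_x$ is the point mass at $x$. For a profile $x=(x_1,\dots,x_n)$, we write $x_{-i}$ for the components other than $x_i$. The norm $\|\cdot\|$ is Euclidean, and $\mathrm{TV}(\rho,\mu):=\sup_B|\rho(B)-\mu(B)|$. Constants in $O(\cdot)$ do not depend on time, agents, or actions.

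## II. Potential Games with Incomplete Information

Agents $i\in\mathcal N=\{1,\dots,n\}$ choose actions from $\mathcal A=\{1,\dots,m\}$. The utility $u_i(a,\theta)$ of agent $i$ is a bounded measurable function of the action profile $a\in\mathcal A^n$ and the state $\theta\in\Theta$. The game has a potential $u$, meaning that for all $i$, $a$, $\theta$, and $b\in\mathcal A$,

$$
u_i(b,a_{-i},\theta)-u_i(a,\theta)=u(b,a_{-i},\theta)-u(a,\theta). \tag{1}
$$

By subtracting a function of $\theta$, we may assume that $u$ vanishes at one fixed action profile. Changing actions one at a time then writes $u(a,\theta)$ as a sum of $n$ utility differences, so $u$ is also bounded and measurable.

For a state belief $\rho\in\triangle(\Theta)$ and a mixed profile $\sigma\in\triangle^n(\mathcal A)$, the expected potential is

$$
u(\sigma;\rho):=\sum_{a\in\mathcal A^n}\ \prod_{j=1}^n\sigma_j(a_j)\int_\Theta u(a,\theta)\,d\rho(\theta). \tag{2}
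$$

This is a polynomial that is linear in each $\sigma_j$, and we use the same formula for any vectors $\sigma_j\in\mathbb R^m$. The expected utilities $u_i(\sigma;\rho)$ are defined in the same way. As an argument of these functions, an action $b$ stands for the $b$th unit vector $\Psi(b)\in\mathbb R^m$.

At time $t=1,2,\dots$, agent $i$ holds a state belief $\mu_{it}$ and estimates $\nu^i_{-it}=\{\nu^i_{jt}\}_{j\ne i}$ of the others' strategies. It plays a best response,

$$
a_{it}\in\operatorname*{argmax}_{b\in\mathcal A}\ u_i(b,\nu^i_{-it};\mu_{it}), \tag{3}
$$

with ties broken arbitrarily. The state beliefs converge to a common belief $\mu$. The target of learning is the set of Nash equilibria under that belief,

$$
K(\mu):=\big\{\sigma\in\triangle^n(\mathcal A):\ u_i(\sigma;\mu)\ge u_i(b,\sigma_{-i};\mu)\ \text{ for all } i\in\mathcal N,\ b\in\mathcal A\big\}. \tag{4}
$$

By (1), the difference $u_i-u$ does not depend on the action of agent $i$. We may therefore replace $u_i$ by $u$ in both (3) and (4).

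**Remark 1.** The utilities are called finite in the model of [1] and bounded in the proof of its Theorem 2. We follow the latter reading, because pointwise finiteness does not suffice (Section IV-A). Unbounded utilities are covered in Remark 2.

## III. Distributed Fictitious Play with Histogram Sharing

For $t\ge2$, the empirical histogram of agent $j$ is $f_{jt}:=\frac1{t-1}\sum_{s=1}^{t-1}\Psi(a_{js})$, and we write $f_t:=(f_{1t},\dots,f_{nt})$. Whatever value is given to $f_{j1}$, for all $t\ge1$ we have

$$
f_{j,t+1}=f_{jt}+\frac1t\big(\Psi(a_{jt})-f_{jt}\big). \tag{5}
$$

Agents communicate over a directed network with edge set $\mathcal E$. Agent $i$ receives the actions and estimates of its neighbors $\mathcal N_i:=\{k:(k,i)\in\mathcal E\}$. It updates its estimate of each $j\neq i$ by

$$
\nu^i_{j,t+1}=
\begin{cases}
f_{j,t+1}, & j\in\mathcal N_i,\\[3pt]
\sum_{k\in\mathcal N_i}w^i_{jk}\,\nu^k_{jt}, & j\notin\mathcal N_i,
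\end{cases} \tag{6}
$$

where the weights $w^i_{jk}$ are positive and sum to one over $k\in\mathcal N_i$.

The initial vectors $f_{j1}$ and $\nu^i_{j1}$ are arbitrary elements of the set $S$ of nonnegative vectors in $\mathbb R^m$ whose entries sum to at most one. This covers initialization by any distributions as well as by zero. All histograms and estimates remain in $S$, which is compact and convex and has diameter less than $2$.

### A. Convergence

We make one assumption on the network and one on state learning.

**Assumption 1.** *The network is strongly connected.*

**Assumption 2.** *There is a belief $\mu$ such that $\sum_{t\ge1}\mathrm{TV}(\mu_{it},\mu)/t<\infty$ for every agent $i$.*

Assumption 1 is the same as in [1]. Assumption 2 follows from the condition $\mathrm{TV}(\mu_{it},\mu)=O(\log t/t)$ imposed there. The next statement therefore contains [1, Theorem 2].

**Theorem 1.** *Let agents in a potential game choose actions by (3) and update their estimates by (6). Under Assumptions 1 and 2,*

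$$
\lim_{t\to\infty}\ \min_{\sigma^*\in K(\mu)}\|f_t-\sigma^*\|=0. \tag{7}
$$

*Proof:* See the Appendix. ∎

The network and the uncertainty about the state enter the proof at a single point. Together they make each action an approximate best response to the true histograms. An error at time $t$ affects the potential with weight $1/t$, and Assumption 2 and Lemma 1 make the total weighted error finite.

**Remark 2.** Boundedness of the utilities and convergence in total variation serve only to control $\eta_t:=\max_{i,a}|u(a;\mu_{it})-u(a;\mu)|$. The same proof applies to unbounded utilities whenever the expectations are finite and $\sum_t\eta_t/t<\infty$.

## IV. Examples

The first example justifies Remark 1. The second explains why we do not also reprove [1, Theorem 1], which concerns a different algorithm. Neither is used in the proof.

### A. Finite but unbounded utilities

Let $\mathcal A=\{1,2\}$ and $\Theta=\{0,1,2,\dots\}$. Each agent receives $0$ from action 1 and $2\theta-1$ from action 2, so the sum of the utilities is a potential. Take $\mu=\delta_0$ and $\mu_{it}=(1-1/t)\delta_0+(1/t)\delta_t$, so that $\mathrm{TV}(\mu_{it},\mu)=1/t$. Action 2 has expected utility $1$ under every $\mu_{it}$ and is always played. Under $\mu$ it is strictly dominated, so (7) fails.

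### B. Sharing actions without histograms

In [1, Theorem 1] the game is symmetric, and each agent models every other agent by the average histogram of its own neighbors. That theorem asserts that the population's average histogram converges to a strategy that is an equilibrium when used by all agents. As stated, this can fail.

Join a clique of three agents to a clique of four by one undirected edge. Let $\mathcal A=\{1,2\}$ and $\Theta=\{-1,0,1\}$, and give all agents the utility

$$
\#\{(j,k):j<k,\ a_j=a_k\}+\theta\cdot\#\{j:a_j=1\}.
$$

All initial estimates are uniform. At time 1 the state belief is $\delta_1$ in the small clique and $\delta_{-1}$ in the large one. Afterwards it is $\mu=\delta_0$ for everyone.

The small clique starts with action 1 and the large clique with action 2. Every agent has a strict majority of its neighbors in its own clique, so no agent ever changes action. The average histogram stays at $(3/7,4/7)$. Against this strategy action 2 is strictly better than action 1, so it does not define an equilibrium.

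## V. Conclusion

We proved that distributed fictitious play with histogram sharing approaches the Nash equilibria of any potential game, under hypotheses implied by those of [1]. The network is handled by one induction on errors measured in counts. The game is handled by summing the increments of the potential and of the squared equilibrium gap.

## Appendix: Proof of Theorem 1

We first bound the estimation error. The bound holds for every sequence of actions.

**Lemma 1.** *Let $w\in(0,1]$ be a lower bound on the weights in (6), and put $\lambda:=2/w$. Under Assumption 1, $\|\nu^i_{jt}-f_{jt}\|\le\lambda^n/(t-1)$ for all $i\ne j$ and $t\ge2$.*

*Proof:* Fix $j$. For $i\ne j$, let $d_i\in\{1,\dots,n-1\}$ be the length of a shortest path from $j$ to $i$. We show by induction on $t$ that

$$
e_{it}:=(t-1)\|\nu^i_{jt}-f_{jt}\|\ \le\ \lambda^n-\lambda^{n-d_i}\qquad\text{for all } i\ne j. \tag{8}
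$$

If $t=1$ or $d_i=1$, then $e_{it}=0$ and the inequality holds. If $d_i\ge2$, then $j\notin\mathcal N_i$, and (5) and (6) give

$$
t\,(\nu^i_{j,t+1}-f_{j,t+1})=\sum_{k\in\mathcal N_i}w^i_{jk}\Big[(t-1)(\nu^k_{jt}-f_{jt})+\big(\nu^k_{jt}-\Psi(a_{jt})\big)\Big].
$$

Taking norms and using (8) at time $t$, we get

$$
e_{i,t+1}\ \le\ 2+\sum_{k\in\mathcal N_i}w^i_{jk}\,e_{kt}\ \le\ 2+\lambda^n-\sum_{k\in\mathcal N_i}w^i_{jk}\,\lambda^{n-d_k}.
$$

Some neighbor $k$ has $d_k=d_i-1$, so the last sum is at least $w\lambda^{n-d_i+1}=2\lambda^{n-d_i}\ge2+\lambda^{n-d_i}$. This gives (8) at time $t+1$. ∎

*Proof of Theorem 1:* Write $U(\sigma):=u(\sigma;\mu)$ and define the equilibrium gap

$$
g(\sigma):=\sum_{i=1}^n\Big[\max_{b\in\mathcal A}U(b,\sigma_{-i})-U(\sigma)\Big],\qquad\sigma\in\triangle^n(\mathcal A).
$$

Each bracket is nonnegative, because $U(\sigma)$ is an average of the numbers $U(b,\sigma_{-i})$. By (4), the zero set of $g$ is $K(\mu)$. The polynomial $U$ is bounded and Lipschitz on $S^n$, so $g$ is Lipschitz too. For $t\ge2$ put

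$$
g_t:=g(f_t),\qquad \epsilon_t:=\frac1t+\max_i\mathrm{TV}(\mu_{it},\mu).
$$

Assumption 2 gives $\sum_t\epsilon_t/t<\infty$.

*Increments of the potential.* Consider the quantity $u(b,\nu^i_{-it};\mu_{it})$. Replacing $\mu_{it}$ by $\mu$ changes it by at most $2\sup|u|\cdot\mathrm{TV}(\mu_{it},\mu)$. Replacing $\nu^i_{-it}$ by $f_{-it}$ then changes it by $O(1/t)$, by Lemma 1. Hence

$$
u(b,\nu^i_{-it};\mu_{it})=U(b,f_{-it})+O(\epsilon_t)\qquad\text{for all } b\in\mathcal A.
$$

Since $a_{it}$ maximizes the left side, it maximizes $U(\cdot,f_{-it})$ up to an error $O(\epsilon_t)$. Substituting (5) into the multilinear function $U$ and expanding now yields

$$
\begin{aligned}
U(f_{t+1})-U(f_t)&=\frac1t\sum_{i=1}^n\big[U(a_{it},f_{-it})-U(f_t)\big]+O\Big(\frac1{t^2}\Big)\\
&=\frac{g_t}{t}+O\Big(\frac{\epsilon_t}{t}\Big).
\end{aligned}
$$

The left side telescopes, $U$ is bounded, and the errors are summable. Therefore

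$$
\sum_{t\ge2}\frac{g_t}{t}<\infty. \tag{9}
$$

*Increments of the squared gap.* Since $g$ is Lipschitz, (5) gives $g_{t+1}-g_t=O(1/t)$. Thus

$$
g_{t+1}^2-g_t^2=2g_t(g_{t+1}-g_t)+(g_{t+1}-g_t)^2=O\Big(\frac{g_t}{t}+\frac1{t^2}\Big).
$$

By (9) these increments are absolutely summable, so $g_t^2$ converges, and hence so does $g_t\ge0$. A positive limit would contradict (9), because $\sum_t1/t=\infty$. Thus $g(f_t)\to0$. Every limit point of $f_t$ in the compact set $\triangle^n(\mathcal A)$ is then a zero of $g$, that is, a point of $K(\mu)$. This proves (7). ∎
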